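# A Short Proof That Lazy Defenders Are Almost Optimal in Zero-Sum Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a zero-sum security game with utilities in $[-1,1]$ and $m$ resources, each covering at most $d$ targets. Suppose the attacker best responds to the empirical distribution of $k$ independent observations. Blum, Haghtalab, and Procaccia (2014) proved that a defender who ignores this limitation of the attacker loses only $O(\sqrt{\ln(mdk)/k})$. We prove their theorem with three inequalities and no analysis of where the attack can fall. A second short argument, which cites no concentration inequality, sharpens the bound to $\sqrt{8\ln(md+1)/k}$. In the worst case this is tight up to a constant factor whenever $k\ge\ln(md+1)$.

## Introduction

In a Stackelberg security game, a defender commits to a random deployment of resources, and an attacker then picks a target. The standard model lets the attacker know the distribution of the deployment. An attacker who relies on surveillance sees only finitely many draws from it, and the defender might profit from the resulting errors.

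Blum, Haghtalab, and Procaccia (2014), hereafter BHP, showed that in zero-sum games this profit is small, however many targets there are. Independence from the number of targets $n$ is the difficult part, because a plain union bound over the targets introduces a factor of $\sqrt{\ln n}$. We remove this factor with one observation: *the coverage probability of a target cannot be underestimated by more than that probability itself.* Coverage probabilities sum to at most $md$, so $md$ takes the place of $n$.

### Results and Implications

We compare two defenders who face an attacker with $k$ observations:

1. The *lazy* defender plays the strategy that would be optimal against a fully informed attacker.
2. The *tailored* defender knows $k$ and plays optimally against the actual attacker.

Throughout, utilities lie in $[-1,1]$, observations are independent, and the attacker best responds to their empirical distribution.

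**Theorem 1 (BHP; informal).** *In a zero-sum security game with $m$ resources that cover at most $d$ targets each, the tailored defender's advantage is $O(\sqrt{\ln(mdk)/k})$.*

Our proof uses no lemmas. Its only outside ingredient is Hoeffding's inequality for a single binomial variable, which the original proof also uses.

We add two complements, neither of which is needed for that proof. Theorem 2 removes $k$ from the logarithm, and Theorem 3 gives a matching example. Together they show that the worst-case advantage in zero-sum games is $\Theta(\min\{1,\sqrt{\ln(md+1)/k}\})$.

### Related Work

The closest work is BHP's, which contains the only earlier proof of Theorem 1 that we know of. That proof has three stages:

- It reduces the defender's advantage to the estimation error at the attacked target (their Lemmas 1 and 2).
- It locates the attack (their Lemma 3). The targets are sorted by value, and a counting argument finds one among the first $mdk+1$ that was never seen covered. A payoff comparison and the tie-breaking convention then exclude all targets beyond the first $mdk+1$.
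- It splits the expectation according to whether any of the remaining targets is substantially underestimated, and bounds the probability of that event.

We keep the idea of the first stage and prove it as inequality (1). The second stage and the split in the third are replaced by the pointwise inequality (2). Weighting bad events has familiar precedents in the Occam bounds of learning theory, which go back to Blumer et al. (1987). Here the weights are the coverage probabilities, and they bound the cost of each bad event.

An et al. (2012) give algorithms for a Bayesian model of limited surveillance. Muthukumar and Sahai (2019) bound the leader's gain from finite observation in general-sum Stackelberg games. Their bound grows with the dimensions of the game, so it does not give Theorem 1.

In statistics, Cohen and Kontorovich (2023) and Blanchard and Voráček (2024) prove dimension-free bounds on the largest error among many empirical frequencies. The order of the probabilistic estimate inside Theorem 2 already follows from their work. See in particular inequality (8) of Cohen and Kontorovich, which is obtained by sorting the means and combining a variance-sensitive tail bound with a maximal inequality. Our contribution there is the direct derivation and the application to security games.

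## Preliminaries

We use BHP's model. There are $n$ *targets* and $m$ *resources*. Each resource has a collection of allowed *schedules*, which are sets of at most $d$ targets. A *pure strategy* assigns resources to allowed schedules and covers the union of those schedules. A *strategy* is a distribution over pure strategies. No pure strategy covers more than $md$ targets, so the *coverage probabilities* $p_1,\dots,p_n$ of any strategy satisfy
$$\sum_{i=1}^n p_i\le md.$$

An attack on target $t$ gives the defender $u_d^c(t)$ if $t$ is covered and $u_d^u(t)$ otherwise, where $-1\le u_d^u(t)\le u_d^c(t)\le1$. A strategy $S$ with coverage probabilities $p_i$ therefore earns
$$U_d(S,t)=u_d^u(t)+\bigl(u_d^c(t)-u_d^u(t)\bigr)p_t.$$
The game is *zero-sum*, so the attacker's *best response* $b(S)$ is a target minimizing $U_d(S,\cdot)$. Ties are broken by any fixed rule.

Write $S'\sim(S)^k$ when $S'$ is the empirical distribution of $k$ independent draws from $S$. Note that $S'$ is itself a strategy. The lazy strategy $S_\infty^*$ maximizes $U_d(S,b(S))$. The tailored strategy $S_k^*$ maximizes $\mathbb E_{S'\sim(S)^k}U_d(S,b(S'))$. The quantity of interest is the *gap*
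$$G_k=\mathbb E_{S\sim(S_k^*)^k}U_d(S_k^*,b(S))-\mathbb E_{S\sim(S_\infty^*)^k}U_d(S_\infty^*,b(S)).$$

The parameters $m,d,k$ are positive integers, and $x_+=\max\{x,0\}$. Hoeffding's (1963) inequality states that if $kq\sim\mathrm{Bin}(k,p)$ and $\epsilon\ge0$, then $\Pr(p-q>\epsilon)\le e^{-2k\epsilon^2}$.

## Main Results

### Upper Bound

**Theorem 1.** *In every zero-sum security game with $m$ resources and schedules of size at most $d$, and for every $k$,*
$$G_k\le\sqrt{\frac{2\ln(mdk)}{k}}+\frac2k.$$
*In particular, $G_k\le4\sqrt{\ln(mdk)/k}$ whenever $mdk\ge2$.*

*Proof.* Draw $S\sim(S_k^*)^k$ and put $t=b(S)$. Write $p_i$ for the coverage probabilities of $S_k^*$ and $q_i$ for those of $S$, so that $kq_i\sim\mathrm{Bin}(k,p_i)$.

Whichever target is attacked, the lazy defender earns at least $U_d(S_\infty^*,b(S_\infty^*))$, and by the definition of $S_\infty^*$ this is at least $U_d(S,t)$. Also, $U_d(\cdot,t)$ is affine in the coverage probability of $t$, with slope in $[0,2]$. Hence
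$$G_k\le\mathbb E\bigl[U_d(S_k^*,t)-U_d(S,t)\bigr]\le2\,\mathbb E(p_t-q_t)_+. \tag{1}$$

For every $\epsilon\ge0$,
$$(p_t-q_t)_+\le\epsilon+\sum_{i=1}^n p_i\,\mathbf 1[p_i-q_i>\epsilon]. \tag{2}$$
Indeed, if the left side exceeds $\epsilon$, then the sum contains the term $p_t\ge p_t-q_t$.

Taking expectations, and using Hoeffding's inequality and $\sum_i p_i\le md$, we get
$$G_k\le2\epsilon+2md\,e^{-2k\epsilon^2}. \tag{3}$$
Set $\epsilon=\sqrt{\ln(mdk)/(2k)}$. □

Nothing is lost in the constants. BHP's proof gives the explicit bound $2\sqrt{\ln(mdk+1)/k}+2/(mdk+1)$. With their choice $\epsilon=\sqrt{\ln(mdk+1)/k}$, inequality (3) gives the same first term and the smaller second term $2md/(mdk+1)^2$.

### A Sharper Upper Bound

One can also finish from (1) without Hoeffding's inequality. A standard way to bound an expected maximum is to apply Jensen's inequality to an exponential and replace the maximum by a sum (Boucheron, Lugosi, and Massart 2013, Section 2.5). We first subtract the constant and linear terms of the exponential. Each target then contributes at most a fixed multiple of its coverage probability, as it did in (3).

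**Theorem 2.** *Under the assumptions of Theorem 1,*
$$G_k\le\sqrt{\frac{8\ln(md+1)}{k}}.$$

*Proof.* With $p_i$ and $q_i$ as above, put
$$Z_i=p_i-q_i,\qquad Z=\max\{0,Z_1,\dots,Z_n\},\qquad\delta=\mathbb EZ,\qquad y=e^{k\delta^2/2}.$$
By (1), $G_k\le2\delta$, so it suffices to show that $y\le md+1$.

The usual computation for a binomial variable gives
$$\mathbb Ee^{k\delta Z_i}=e^{k\delta p_i}\bigl(1+p_i(e^{-\delta}-1)\bigr)^k\le e^{kp_i(\delta+e^{-\delta}-1)}\le y^{p_i}\le1+p_i(y-1).$$
The three inequalities use, in order, $1+x\le e^x$, the bound $e^{-\delta}\le1-\delta+\delta^2/2$ for $\delta\ge0$, and the convexity of $p\mapsto y^p$ on $[0,1]$.

The function $f(z)=e^{k\delta z}-1-k\delta z$ is convex and nonnegative, with $f(0)=0$. Since $\mathbb EZ_i=0$, the last display says that $\mathbb Ef(Z_i)\le p_i(y-1)$. Therefore
$$(y-1)^2\le y^2-1-2\ln y=f(\delta)\le\mathbb Ef(Z)\le\sum_{i=1}^n\mathbb Ef(Z_i)\le md\,(y-1).$$
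The first inequality is $\ln y\le y-1$, and the second is Jensen's. The third holds because $Z$ is either $0$ or one of the $Z_i$. As $y\ge1$, we conclude that $y\le md+1$. □

### Lower Bound

We use the game from BHP's $\Omega(1/\sqrt k)$ lower bound, with smaller schedules also allowed. Their defender covers the valuable targets all together. Ours covers them independently, which gives the attacker $md$ separate chances to be misled.

**Theorem 3.** *For all $m,d,k$, some zero-sum security game with $m$ resources and schedules of size at most $d$ has*
$$G_k\ge\frac1{50}\min\left\{1,\sqrt{\frac{\ln(md+1)}{k}}\right\}.$$

*Proof.* Let $N=md$. Take $N$ *valuable* targets of weight $w_i=1$ and $N$ *cheap* targets of weight $w_i=\eta$, where $0<\eta<1/k$. Set $u_d^c(i)=w_i$ and $u_d^u(i)=-w_i$. Each resource may cover any set of at most $d$ targets, including the empty set.

A strategy with coverage probabilities $p_i$ earns $w_i(2p_i-1)$ at target $i$. Covering every target with probability $1/2$ is feasible and earns $0$ everywhere. Since $\sum_i p_i\le N$, any other coverage vector has some $p_i<1/2$, and earns a negative amount there. Thus $S_\infty^*$ earns $0$ at every target.

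Define $\gamma\in(0,1)$ by $(1-\gamma^2)^k=1/(N+1)$. Consider the strategy that covers no cheap target and covers each valuable target independently with probability $(1+\gamma)/2$. Let $\mu$ be the distribution on $\{0,1\}^k$ of the attacker's record of one valuable target, where $1$ means covered.

Let $B$ be the set of strings with fewer than $k/2$ ones. Strings with exactly $k/2$ ones all have the same parity, so they make up at most half of all strings. By symmetry, $|B|\ge2^k/4$. The Cauchy–Schwarz inequality now gives
$$\frac{4^k}{16}\le|B|^2\le\mu(B)\sum_{x\in\{0,1\}^k}\frac1{\mu(x)}=\mu(B)\left(\frac2{1+\gamma}+\frac2{1-\gamma}\right)^k=\mu(B)\,4^k(N+1).$$
Hence $\mu(B)\ge1/(32N)$. By independence, some valuable target has its record in $B$ with probability at least $1-e^{-1/32}>1/33$.

On that event, the defender's empirical utility at this target is at most $-1/k$, whereas at every cheap target it is $-\eta>-1/k$. The attacker therefore chooses a valuable target, and the defender earns $\gamma$. In all other cases the defender earns at least $-\eta$. For small enough $\eta$,
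$$G_k\ge(1-e^{-1/32})\gamma-\eta\ge\gamma/33.$$
Finally, with $s=\ln(N+1)/k$, we have $\gamma^2=1-e^{-s}\ge s/(1+s)\ge\frac12\min\{1,s\}$. The claim follows because $33\sqrt2<50$. □

## Discussion

In both upper bounds, the players' optimization enters only through (1). The remaining steps hold no matter which target is attacked, so approximate play needs no new argument. Suppose the lazy defender's worst-case utility is within $\alpha$ of optimal, and the attacker always picks a target within $\beta$ of the best empirical payoff. Then (1), and hence each upper bound, gains only an additive $\alpha+\beta$. BHP noted the extension to $\alpha>0$. With $\beta>0$ the attack need not fall among the $mdk+1$ most valuable targets, but (2) holds as written.

The zero-sum assumption is used only in (1). It cannot be dropped, as BHP's Example 2 shows.
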